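# A sharp threshold for pathway identification in random databases of overlapping pathways

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Yu and Wang select pathways and genes from multiple studies by decomposing each gene's effect into pathway, gene and study factors. For disjoint pathways, they found pathway selection to be the easier task. We ask what the method selects when pathways overlap. For a fixed set of important genes and a bounded, well-conditioned design, we show that its suitably tuned global solution identifies those genes, while the selected pathways are governed by a convex problem that does not involve the design. We analyze this limiting problem for large databases with independent random memberships and equally strong important pathways. Exact recovery has a sharp boundary. When the number of pathways is subexponential in their size and effects add over pathways, the boundary lies at an average of 1.503 important pathways per gene. Beyond it, under further growth conditions, the false discovery proportion tends to one, and in a certain range every pathway is selected. Under the same conditions, thresholding the fitted pathway effects restores exact recovery.

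*Keywords:* Integrative analysis; Latent group lasso; Overlapping pathways; Phase transition; Variable selection

## 1. Introduction

Genomic findings are usually interpreted through pathways, and many genes belong to several pathways. An irrelevant pathway may therefore look important because of the genes it shares with relevant ones. This effect is well documented for enrichment tests [3]. Joint regression models are expected to reduce it, since the pathways must compete to explain the same genes.

Extending the hierarchical lasso [14], Li, Yu and Wang [7] proposed such a model for the integrative analysis of multiple studies. Their theory concerns disjoint pathways, and its main message is that selecting pathways needs no irrepresentable condition. For a shared gene, they suggested adding up the effects of its pathways. They applied this version to real data and left its theory open.

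The closest existing theory concerns the latent group lasso [6]. Estimation error bounds for it and a sparse variant are given in [11,12]. Obozinski, Jacob and Vert [10] proved group selection results in fixed dimension. Their target is the set of groups that the penalty itself prefers for representing the true coefficients, which they computed in small examples. We know of no result that determines, for a large random system of groups, when the preferred groups are those that generated the signal, or what is selected otherwise.

In this paper, we answer both questions for the method of [7]. We first let the sample size grow and reduce pathway selection to a convex problem. We then study this problem when memberships are independent and the important pathways are equally strong. The key parameter is the mean number $c$ of important pathways per gene. We find the exponential rate at which the database may grow before recovery fails, and a critical value $c^*$ beyond which recovery fails even with a single unimportant pathway. Hence overlap can make pathways harder to select than genes. For $c>c^*$, under additional growth conditions, we also identify the false selections and show how to remove them.

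Section 2 describes the model, and Section 3 derives the convex problem. Section 4 contains the main results, which are discussed in Section 5. Proofs are collected in the Appendix.

## 2. A hierarchical decomposition for overlapping pathways

Consider $M$ independent studies, each with $n$ subjects and $d\ge2$ genes. The binary phenotype follows
$$\operatorname{logit}\Pr(y_{mi}=1\mid \boldsymbol x_{mi})=\sum_{j=1}^d x_{mi,j}\beta_{jm}.$$
As in the theory of [7], intercepts are omitted. Let $\boldsymbol H=(h_{jk})$ be the $d\times K$ matrix with $h_{jk}=1$ if gene $j$ is in pathway $k$, and $h_{jk}=0$ otherwise. The decomposition in [7, Section 5] is
$$\beta_{jm}=(\boldsymbol H\boldsymbol p)_j\,g_j\,\zeta_{jm}.\tag{1}$$
Let $L(\boldsymbol\beta)$ be the total negative log-likelihood divided by $n$. The estimator is a global solution of
$$\min_{\boldsymbol p,\boldsymbol g,\boldsymbol\zeta}\ L(\boldsymbol\beta)+\|\boldsymbol p\|_1+\|\boldsymbol g\|_1+\chi_n\|\boldsymbol\zeta\|_1.\tag{2}$$
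A shared gene is penalized once, in line with the algorithm of [7], where $\boldsymbol g$ multiplies the $d$ columns of the design.

Suppose that $\boldsymbol\beta^*$ is generated by (1) from $(\boldsymbol p^*,\boldsymbol g^*,\boldsymbol\zeta^*)$. The important and the selected pathways are $\mathcal P=\{k:p_k^*\ne0\}$ and $\hat{\mathcal P}=\{k:\hat p_k\ne0\}$. Gene $j$ is important if $\boldsymbol\beta^*_{j\cdot}=(\beta^*_{j1},\dots,\beta^*_{jM})$ is nonzero.

## 3. Estimation of pathway effects

Let $\nu>0$. Let $\boldsymbol a\ge\boldsymbol 0$ be a vector whose support $S$ is covered by the pathways. Consider
$$\min_{\boldsymbol p\ge\boldsymbol 0}\ F(\boldsymbol p)=\sum_{k=1}^Kp_k+\frac1\nu\sum_{j\in S}a_ju_j^{-\nu},\qquad \boldsymbol u=\boldsymbol H\boldsymbol p.\tag{3}$$
Its solution set $\mathcal A$ is nonempty and compact. Define gene weights $w_j=a_ju_j^{-1-\nu}$ for $j\in S$ and $w_j=0$ otherwise, and pathway scores $W_k=\sum_jh_{jk}w_j$. By convexity, $\boldsymbol p\in\mathcal A$ if and only if
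$$W_k\le1\ \text{ for all }k,\qquad W_k=1\ \text{ whenever }p_k>0.\tag{4}$$
Conditions of this form also describe fair allocations in networks [9]. By strict convexity in $\boldsymbol u_S$, all solutions have the same weights and scores. We put
$$\mathcal P^-=\{k:p_k>0\text{ for all }\boldsymbol p\in\mathcal A\},\qquad \mathcal P^+=\{k:W_k=1\}.$$

**Lemma 1.** *Let $\rho(\boldsymbol\beta)$ be the minimum in (3) with $\nu=1/2$ and $a_j=\|\boldsymbol\beta_{j\cdot}\|_1^{1/2}$. Problem (2) is equivalent to minimizing $L(\boldsymbol\beta)+\chi_n^{1/3}\rho(\boldsymbol\beta)$. At any solution of (2), the vector $\chi_n^{-1/3}(|p_k|)_k$ solves (3) for the corresponding $\boldsymbol\beta$. The same holds at any point with $\boldsymbol p\ge\boldsymbol 0$ that minimizes (2) in each of $\boldsymbol p,\boldsymbol g,\boldsymbol\zeta$ separately.*

**Remark 1.** For disjoint pathways, the penalty equals $3\chi_n^{1/3}\sum_k(\sum_jh_{jk}\|\boldsymbol\beta_{j\cdot}\|_1^{1/2})^{2/3}$. This corrects the exponents $1/6$ and $1/3$ in [7, Lemma 1]. With $\nu=1$ and $a_j=\beta_j^2$, (3) is, up to a factor of two, the variational form in [10] of the equally weighted latent group lasso. We keep $\nu$ general to cover both methods.

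## 4. Theoretical properties

### 4.1. Selection in large samples

Here $S,\mathcal A,\mathcal P^\pm$ refer to (3) with $\nu=1/2$ and $a_j=\|\boldsymbol\beta^*_{j\cdot}\|_1^{1/2}$. Both $d$ and $K$ may grow with $n$. The next result is a counterpart, for the nonconvex problem (2), of the group selection results in [10].

**Theorem 1.** *Suppose that*

(C1) *within each study the $\boldsymbol x_{mi}$ are i.i.d., their entries are uniformly bounded, and the smallest eigenvalue of $\mathrm E\,\boldsymbol x_{mi}\boldsymbol x_{mi}^\top$ is bounded away from zero;*

(C2) *$M$, the nonempty set $S$, the effects of its genes and the lists of pathways containing them are fixed, while $\chi_n\to0$ and $\log d=o(n\chi_n^2)$.*

*Then every solution of (2) has the following properties.*

(a) *With probability tending to one, $\{j:\hat{\boldsymbol\beta}_{j\cdot}\ne\boldsymbol 0\}=S$ and $\|\hat{\boldsymbol\beta}-\boldsymbol\beta^*\|_1=O(\chi_n^{1/3})$.*

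(b) *The distance from $\chi_n^{-1/3}(|\hat p_k|)_k$ to $\mathcal A$ tends to zero in probability, and $\Pr(\mathcal P^-\subset\hat{\mathcal P}\subset\mathcal P^+)\to1$.*

*In particular, $\Pr(\hat{\mathcal P}=\mathcal P)\to1$ if $\mathcal P^-=\mathcal P^+=\mathcal P$, whereas $\Pr(\hat{\mathcal P}\subset\mathcal P)\to0$ if no element of $\mathcal A$ is supported in $\mathcal P$.*

**Remark 2.** Suppose that the pathways $l\in\mathcal P$ have disjoint, nonempty sets $S_l$ of important genes. By (4), pathway selection is consistent if
$$\max_{k\notin\mathcal P}\ \sum_{l\in\mathcal P}\frac{\sum_{j\in S_l}h_{jk}a_j}{\sum_{j\in S_l}a_j}<1,$$
and inconsistent if the maximum exceeds one. Thus an irrepresentable condition reappears, now as a condition on the database.

### 4.2. A sharp threshold for pathway selection

We now study $\mathcal A$ for large databases. All conclusions about $\hat{\mathcal P}$ are obtained through Theorem 1, so that $n\to\infty$ is taken first for each database. Memberships follow the Bernoulli design familiar from group testing [1].

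(C3) The constants $c>0$, $\nu>0$ and $0\le\eta<1+\nu$ are fixed, $\mathcal P=\{1,\dots,s\}$, and $K>s$. The $h_{jk}$ are i.i.d. Bernoulli$(q)$ with $q=c/s$. Writing $r_j=\sum_{k\in\mathcal P}h_{jk}$,
$$a_j=\xi_j\,r_j^{\eta}\,1(r_j\ge1).$$
The $\xi_j$ are independent of $\boldsymbol H$ and i.i.d. from a fixed law with mean one and compact support in $(0,\infty)$. Both $s$ and the mean pathway size $G=dq$ tend to infinity.

In (1), take $p_k^*=1$ on $\mathcal P$. If the gene and study factors are i.i.d. across genes, effects add over pathways and $\eta=\nu=1/2$. If $g_j^*$ is further divided by $r_j$, effect sizes do not depend on overlap and $\eta=0$. Genes with $g_j^*=0$ do not enter (3), so they may be added freely and are not counted in $G$.

Let $\gamma=1+\nu-\eta$, and let $f(r)=r^{-\gamma}$ for $r\ge1$, with $f(0)=0$. Let $N\sim\mathrm{Poisson}(c)$ be independent of $\xi_1$, and put
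$$\mu=\mathrm Ef(N+1),\qquad \Lambda(y)=\mathrm E\,e^{y\xi_1f(N)/\mu}-1,\qquad I(c)=\sup_{y\ge0}\{y-\Lambda(y)\}.$$
Define $c^*$ as the unique positive root of
$$\sum_{r\ge1}\frac{c^r}{r!}\{r^{-\gamma}-(r+1)^{-\gamma}\}=1.\tag{5}$$

**Theorem 2.** *Assume (C3), $\log s=o(G)$ and $G^{-1}\log(K-s)\to\theta\in[0,\infty)$. Then $I(c)>0$ if and only if $c<c^*$, and the following hold with probability tending to one.*

(a) *If $\theta<I(c)$, then $\mathcal P^-=\mathcal P^+=\mathcal P$.*

(b) *If $\theta>I(c)$, or if $c>c^*$, then no element of $\mathcal A$ is supported in $\mathcal P$.*

When $\log K=o(G)$, the transition is therefore at $c^*$, whatever the law of $\xi_1$. Table 1 lists three cases.

**Table 1.** Roots of (5), to three decimals.

| Method and effects | $\nu$ | $\eta$ | $c^*$ |
|---|---|---|---|
| Decomposition (1), additive effects | 1/2 | 1/2 | 1.503 |
| Decomposition (1), effect sizes independent of overlap | 1/2 | 0 | 1.293 |
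| Latent group lasso, effect sizes independent of overlap | 1 | 0 | 1.183 |

**Remark 3.** A gene in $r$ important pathways has weight roughly proportional to $f(r)$. A member of an important pathway lies in about $N+1$ of them, and a member of an unimportant pathway in about $N$. The unimportant pathway contains fewer important genes, but these have larger weights. The two effects balance when $\mathrm Ef(N)=\mathrm Ef(N+1)$, which is (5).

### 4.3. Selection beyond the threshold

For $c>c^*$, we impose the growth condition

(C4) $s\le G^{1/2}$ and $sG^{1/2}/\log G\le K-s\le G^A$ for a constant $A$.

Let $(\alpha,z)$ minimize
$$J(\alpha,z)=c\alpha+z+\nu^{-1}\mathrm E\{r_1^\eta(\alpha r_1+z)^{-\nu};\,r_1\ge1\}$$
over $[0,\infty)^2$. Put $\bar w_j=a_j(\alpha r_j+z)^{-1-\nu}$ and
$$\sigma^2=(1-q)\mathrm E\bar w_1^2,\qquad b=(1-q)(1+\nu)\mathrm E\frac{\bar w_1}{\alpha r_1+z},\qquad T_k=\frac{\sum_j(h_{jk}-q)\bar w_j}{\sigma G^{1/2}}.$$
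Thus $T_k$ is a standardized enrichment score. Let $\bar\Phi$ be the standard normal tail function, let $\psi(t)=\int_t^\infty\bar\Phi(y)\,dy$, and define $t$ by
$$\psi(t)=\frac{bz}{c\sigma}\,\frac{sG^{1/2}}{K-s}.\tag{6}$$

**Theorem 3.** *Assume (C3), (C4) and $c>c^*$. Then $\alpha,z,\sigma,b$ have positive limits, and the following hold with probability tending to one.*

(a) *Every $\boldsymbol p\in\mathcal A$ satisfies*
$$\max_k\big|G^{-1/(1+\nu)}p_k-\alpha\,1(k\in\mathcal P)\big|\le G^{-1/9},\qquad \frac{\sum_{k\notin\mathcal P}p_k}{\sum_kp_k}=\frac{z}{c\alpha+z}+o(1).$$

(b) *Every $k\notin\mathcal P$ with $T_k>t+G^{-1/9}$ is in $\mathcal P^-$, and no $k\notin\mathcal P$ with $T_k<t-G^{-1/9}$ is in $\mathcal P^+$. Both $|\mathcal P^-\setminus\mathcal P|$ and $|\mathcal P^+\setminus\mathcal P|$ equal $\{1+o(1)\}(K-s)\bar\Phi(t)$.*

**Remark 4.** We have $\bar\Phi(t)\ge\min\{1/2,\psi(t)\}$. Hence the number of false selections is at least of order $sG^{1/2}/\log G$, and the false discovery proportion tends to one. If, in addition, $K=o\{s(G/\log G)^{1/2}\}$, then $t/(\log G)^{1/2}\to-\infty$. Bernstein's inequality then gives $\min_{k\notin\mathcal P}T_k>t+1$ with probability tending to one, so *every* pathway is selected.

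**Remark 5.** By (a), the false pathways together take a positive share of the fitted effect, but each one is negligible. Under the conditions of Theorems 1 and 3, the rule
$$\{k:|\hat p_k|>\tfrac12\max_l|\hat p_l|\}$$
therefore recovers $\mathcal P$ exactly, for any fixed $c>c^*$. Thresholding plays a similar role for the lasso when its irrepresentable condition fails [8].

## 5. Discussion

With disjoint pathways, the infinite slope of the penalty at the origin keeps unimportant pathways out. With overlap, a pathway can enter by lowering the cost of genes that are already selected, and this change has a finite slope. Theorems 2 and 3 determine when this happens in a random database and what follows. The errors persist with unlimited data, so the sizes of the fitted pathway effects should be reported along with their support.

Our model has homogeneous memberships and equally strong important pathways. The constants in Table 1 and the factor $1/2$ in Remark 5 need not carry over to curated databases. For a given database and hypothesized effects, however, Theorem 1 allows the risk of false selection to be checked by solving (3). We have not determined how fast $n$ must grow with $G$ and $s$.

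## Appendix. Proofs

Throughout, $C$ and $c_1$ denote positive constants that may change between lines.

**Proof of Lemma 1.** Given $\boldsymbol p$ and $\boldsymbol\beta_{j\cdot}\ne\boldsymbol 0$, the minimum of $|g_j|+\chi_n\|\boldsymbol\zeta_{j\cdot}\|_1$ subject to (1) is $2\chi_n^{1/2}a_j|(\boldsymbol H\boldsymbol p)_j|^{-1/2}$. Replacing each $p_k$ by $|p_k|$ cannot increase this quantity. Rescaling $\boldsymbol p$ by $\chi_n^{1/3}$ turns the total penalty into $\chi_n^{1/3}F$. This proves the first two claims.

At a blockwise minimum with $\boldsymbol p\ge\boldsymbol 0$, differentiating along rescalings of $g_j$ and of $\boldsymbol\zeta_{j\cdot}$ gives
$$-\boldsymbol\beta_{j\cdot}^\top\nabla_{j\cdot}L=|g_j|=\chi_n\|\boldsymbol\zeta_{j\cdot}\|_1.$$
This common value is zero if $\boldsymbol\beta_{j\cdot}=\boldsymbol 0$. Otherwise, by (1), it is $\chi_n^{1/2}a_j(\boldsymbol H\boldsymbol p)_j^{-1/2}$. Hence
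$$-\partial L/\partial p_k=\chi_n^{1/2}\sum_{j\in S}h_{jk}a_j(\boldsymbol H\boldsymbol p)_j^{-3/2}.$$
Optimality in $\boldsymbol p$ now gives (4) at $\chi_n^{-1/3}\boldsymbol p$. ∎

**Proof of Theorem 1.** By (4), a solution of (3) with $\nu=1/2$ satisfies $\|\boldsymbol p\|_1=\sum_ja_ju_j^{-1/2}=\rho/3$. Therefore
$$u_j\le\rho(\boldsymbol\beta)/3,\qquad\|\boldsymbol\beta\|_1\le\Big(\sum_ja_j\Big)^2\le\{\rho(\boldsymbol\beta)/3\}^3.\tag{A.1}$$
Put $\lambda=\chi_n^{1/3}$, $\boldsymbol\Delta=\hat{\boldsymbol\beta}-\boldsymbol\beta^*$ and $\varepsilon=\|\nabla L(\boldsymbol\beta^*)\|_\infty$. Hoeffding's inequality gives $\varepsilon=o_p(\lambda^3)$. Let $R=L(\hat{\boldsymbol\beta})-L(\boldsymbol\beta^*)-\nabla L(\boldsymbol\beta^*)^\top\boldsymbol\Delta\ge0$. Optimality gives
$$R+\lambda\rho(\hat{\boldsymbol\beta})\le\lambda\rho(\boldsymbol\beta^*)+\varepsilon\|\boldsymbol\Delta\|_1.\tag{A.2}$$
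Comparison with $\boldsymbol 0$ gives $\rho(\hat{\boldsymbol\beta})\le M(\log2)/\lambda$. By (A.1), $\varepsilon\|\hat{\boldsymbol\beta}\|_1/\lambda=o_p(1)\rho(\hat{\boldsymbol\beta})$. Thus (A.2) shows that $\rho(\hat{\boldsymbol\beta})\le C$, and hence $\|\hat{\boldsymbol\beta}\|_1\le C$. These and the following bounds hold with probability tending to one.

Let $\boldsymbol\beta^\circ$ be $\hat{\boldsymbol\beta}$ with the genes outside $S$ set to zero, and let $v=\|\hat{\boldsymbol\beta}-\boldsymbol\beta^\circ\|_1$. Evaluating $F$ for $\boldsymbol\beta^\circ$ at a solution for $\hat{\boldsymbol\beta}$, and using (A.1), we get
$$\rho(\hat{\boldsymbol\beta})\ge\rho(\boldsymbol\beta^\circ)+c_1v^{1/2}.\tag{A.3}$$
Since $\rho$ is monotone in each $\|\boldsymbol\beta_{j\cdot}\|_1$ and homogeneous of degree $1/3$,
$$\rho(\boldsymbol\beta^\circ)\ge\rho(\boldsymbol\beta^*)\min_{j\in S}\big(\|\hat{\boldsymbol\beta}_{j\cdot}\|_1/\|\boldsymbol\beta^*_{j\cdot}\|_1\big)^{1/3}\ge\rho(\boldsymbol\beta^*)-C\|\boldsymbol\Delta_S\|_1.$$
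As $v\le C$ and $\varepsilon=o_p(\lambda)$, (A.2) yields $R+c_1\lambda v^{1/2}\le C\lambda\|\boldsymbol\Delta_S\|_1$. In particular, $\|\boldsymbol\Delta\|_1\le C\|\boldsymbol\Delta_S\|_1\le C\|\boldsymbol\Delta\|_2$.

The linear predictors are bounded on the segment from $\boldsymbol\beta^*$ to $\hat{\boldsymbol\beta}$. The sample second moments converge uniformly over entries, again by Hoeffding's inequality. Hence (C1) gives $R\ge c_1\|\boldsymbol\Delta\|_2^2-o_p(1)\|\boldsymbol\Delta\|_1^2$, and so $\|\boldsymbol\Delta\|_1\le C\lambda$. Comparing $\hat{\boldsymbol\beta}$ with $\boldsymbol\beta^\circ$, and using (A.3) and the convexity of $L$,
$$c_1\lambda v^{1/2}\le L(\boldsymbol\beta^\circ)-L(\hat{\boldsymbol\beta})\le\|\nabla L(\boldsymbol\beta^\circ)\|_\infty v\le C\lambda v.$$
Since $v\le C\lambda\to0$, this forces $v=0$ and proves (a).

By Lemma 1, pathways disjoint from $S$ then have zero fitted effect. The remaining coordinates solve a problem (3) of fixed dimension, whose coefficients converge to the positive vector $\boldsymbol a_S$. The ratio of its objective to $F$ tends to one uniformly. Its solutions are therefore bounded, and all their limit points lie in $\mathcal A$. The scores converge as well, so (4) excludes every $k\notin\mathcal P^+$. The remaining claims follow from the compactness of $\mathcal A$. ∎

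**Preliminaries for Theorems 2 and 3.** From now on we divide $\boldsymbol p$ by $G^{1/(1+\nu)}$, which amounts to replacing $\boldsymbol a$ by $\boldsymbol a/G$ in $F$. We write
$$\phi_j(u)=a_ju^{-1-\nu},\qquad w_j=\phi_j(u_j),\qquad W_k=G^{-1}\sum_jh_{jk}w_j,\qquad\langle v\rangle=d^{-1}\sum_jv_j,$$
with $\phi_j\equiv0$ for $j\notin S$. The scores and (4) are unchanged. We use three facts.

(F1) Fix $\delta_0>0$. Since $\eta<1+\nu$, the function $\phi_j$ and its first three derivatives are bounded on $[\delta_0r_j,\infty)$, uniformly in $j$.

(F2) Solve (3) using only a set $\mathcal T\supset\mathcal P$ of pathways, and compute all $K$ scores from the resulting weights. If all scores outside $\mathcal T$ are below one, then $\mathcal P^+\subset\mathcal T$ and $\mathcal A$ consists of the restricted solutions. If one of them exceeds one, no element of $\mathcal A$ is supported in $\mathcal T$. Both claims follow from (4) and the uniqueness of the weights. This is the primal–dual witness argument of [13].

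(F3) Let $\boldsymbol p$ be a solution, let $\tilde{\boldsymbol p}\ge\boldsymbol 0$ have $F(\tilde{\boldsymbol p})<\infty$, and put $\boldsymbol\Delta=\boldsymbol p-\tilde{\boldsymbol p}$. Tildes mark quantities computed from $\tilde{\boldsymbol p}$. Both
$$D=\langle(\tilde w-w)(u-\tilde u)\rangle\quad\text{and}\quad Q=q\sum_k\tilde p_k(1-W_k)$$
are sums of nonnegative terms. Since $D=q\sum_k(\tilde W_k-W_k)\Delta_k$ and $p_k(1-W_k)=0$,
$$D+Q=q\sum_k(\tilde W_k-1)\Delta_k.\tag{A.4}$$
Moreover, $\|\boldsymbol p\|_1\le F(\tilde{\boldsymbol p})=\sum_k\tilde p_k(1+\tilde W_k/\nu)$.

**Proof of Theorem 2.** The quantity $e^c\{\mu-\mathrm Ef(N)\}$ equals one minus the left side of (5). Hence $\Lambda'(0)=\mathrm Ef(N)/\mu$ is below one for $c<c^*$, equal to one at $c^*$, and above one for $c>c^*$. By convexity of $\Lambda$, $I(c)>0$ exactly when $c<c^*$.

Let $\boldsymbol p$ solve the problem restricted to $\mathcal P$. For $k\in\mathcal P$, the size of $B_k=\{j:r_j=1,h_{jk}=1\}$ is binomial with mean $\{1+o(1)\}e^{-c}G$. As $\log s=o(G)$, all these sizes exceed $e^{-c}G/2$ with probability tending to one. Then $1\ge W_k\ge c_1p_k^{-1-\nu}$, so $\min_{k\in\mathcal P}p_k\ge\delta_0$ for a constant $\delta_0>0$. By (F1), the weights are bounded.

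Take $\tilde p_k=\mu^{1/(1+\nu)}$ on $\mathcal P$, so that $\tilde w_j=\xi_jf(r_j)/\mu$. For $k\in\mathcal P$,
$$\mathrm E\tilde W_k=\mathrm Ef\{1+\mathrm{Bin}(s-1,q)\}/\mu\to1.$$
Bernstein's inequality gives $\max_{k\in\mathcal P}|\tilde W_k-1|=o_p(1)$. Applying (F3) to the restricted problem, we get $q\|\boldsymbol\Delta\|_1=O_p(1)$ and $D=o_p(1)$. By (F1), $\langle(w-\tilde w)^2\rangle\le CD=o_p(1)$.

Let $\mathcal F$ be generated by the $\xi_j$ and the columns of $\boldsymbol H$ in $\mathcal P$. Given $\mathcal F$, the scores $W_k$, $k\notin\mathcal P$, of the restricted solution are i.i.d. For each real $y$,
$$G^{-1}\log\mathrm E(e^{yGW_k}\mid\mathcal F)=G^{-1}\sum_j\log\{1+q(e^{yw_j}-1)\}=\langle e^{yw}-1\rangle+O(q)\to\Lambda(y)$$
in probability. Passing to subsequences and using convexity, we may assume almost sure convergence for all $y$.

The Gärtner–Ellis theorem [2, Theorem 2.3.6] states that a finite, differentiable limit $\Lambda$ yields a large deviation principle whose rate is the convex conjugate of $\Lambda$. Here the conjugate is continuous on $(0,\infty)$, because $\Lambda'$ has range $(0,\infty)$. Consequently, $\Pr(W_k\ge1\mid\mathcal F)$ and $\Pr(W_k>1\mid\mathcal F)$ both equal $\exp[-G\{I(c)+o_p(1)\}]$.

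If $\theta<I(c)$, the union bound puts all scores outside $\mathcal P$ below one. Then (F2) and $\min_{k\in\mathcal P}p_k\ge\delta_0$ give (a). If $\theta>I(c)$, conditional independence produces a score above one. If $c>c^*$, already $W_{s+1}\to\Lambda'(0)>1$ in probability. In both cases (F2) gives (b). ∎

**Proof of Theorem 3.** Let $J_\infty$ be $J$ with $N$ in place of $r_1$. It is strictly convex, coercive, and infinite at the origin. We use the identity $\mathrm E\{N\varphi(N)\}=c\,\mathrm E\varphi(N+1)$.

At the minimum of $J_\infty$ along $z=0$, we have $\alpha^{1+\nu}=\mu$, and so $\partial_zJ_\infty=1-\mathrm Ef(N)/\mu<0$. At the minimum along $\alpha=0$, we have $z^{1+\nu}=\mathrm E(N^\eta;N\ge1)$, and so $\partial_\alpha J_\infty=c-c\,\mathrm E(N+1)^\eta/z^{1+\nu}<0$. Thus the minimizer of $J_\infty$ is interior.

The convex functions $J$ converge to $J_\infty$ on the open quadrant, so their minimizers converge. Hence $\alpha,z,\sigma,b$ have positive limits. Stationarity of $J$ and symmetry give
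$$\mathrm E\bar w_j=1,\qquad \mathrm E\,h_{jk}\bar w_j=s^{-1}\mathrm E\,r_j\bar w_j=q\quad(k\in\mathcal P).\tag{A.5}$$

Call an event negligible if its probability is $O(G^{-B})$ for every $B$. Write $X=\tilde O(y)$ if $|X|\le y(\log G)^C$ outside a negligible event. Since $d$ and $K$ are polynomial in $G$, the bounds below hold simultaneously over genes and pathways. By Bernstein's inequality, a sum of independent centered terms, bounded by $B$ and with total variance $V$, is $\tilde O(V^{1/2}+B)$.

*Step 1: concentration.* Keep $\mathcal F$ as above. Define $B_k=\{j:r_j=1,h_{jk}=1\}$ for every $k\ge1$, and $B_0=\{j:r_j=2\}$. Let $\phi_j',\phi_j''$ denote derivatives at $\alpha r_j+z$. Outside a negligible event, all pathways have at most $2G$ genes, $|B_k|\asymp G$ for $k\ge1$, and $|B_0|\asymp d$. By (A.5), symmetry and Bernstein's inequality, each of
$$\langle\bar w\rangle,\quad \frac{(1-q)\langle\bar w^2\rangle}{\sigma^2},\quad-\frac{(1-q)\langle\phi'\rangle}{b},\quad\frac1G\sum_jh_{jk}\bar w_j,\quad\frac{s}{2|B_0|}\sum_{j\in B_0}h_{jk}\qquad(k\in\mathcal P)\tag{A.6}$$
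equals $1+\tilde O(G^{-1/2})$. We condition on a realization of $\mathcal F$ satisfying those of these bounds that it determines.

Call $\boldsymbol e\in\mathbb R^d$ flat if $\|\boldsymbol e\|_\infty=O(1/G)$ and $\|\boldsymbol e\|_1=O(1)$. If $\boldsymbol e$ is flat and independent of column $l\notin\mathcal P$, then
$$Y_l(\boldsymbol e):=\sum_je_j(h_{jl}-q)=\tilde O\{(sG)^{-1/2}\}.\tag{A.7}$$

We use the following consequence of Feller's theorem [5]. For independent centered summands with total variance one, each bounded by a small $\epsilon$, the upper tail of the sum is $\bar\Phi(y)[1+O\{(1+y^3)\epsilon\}]$ for $0\le y\le\epsilon^{-1/3}$. Together with (A.6), and the Berry–Esseen bound for $y<0$, this gives
$$\Pr(T_l>y)=\bar\Phi(y)\{1+\tilde O(G^{-1/2})\},\qquad y\le\log G,\ l\notin\mathcal P.\tag{A.8}$$
By (6) and (C4), $-C\log G\le t\le C(\log G)^{1/2}$.

*Step 2: a candidate solution.* For $l\notin\mathcal P$, put
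$$p_l^\circ=\frac{\sigma}{bG^{1/2}}\{\min(T_l,\log G)-t\}_+,\qquad V_j=\sum_{l\notin\mathcal P}(h_{jl}-q)p_l^\circ.$$
The $p_l^\circ$ are independent and bounded by $CG^{-1/2}\log G$. Integrating (A.8) and using (6),
$$q\sum_l\mathrm Ep_l^\circ=z+\tilde O(G^{-1/2}),\qquad\text{and hence}\qquad\sum_l\mathrm E(p_l^\circ)^2=\tilde O(sG^{-1/2}).\tag{A.9}$$
Therefore $\kappa:=z/(q\sum_lp_l^\circ)=1+\tilde O(G^{-1/4})$.

Switching $h_{jl}$ changes $p_l^\circ$ by at most $(C/G)1(T_l>t-CG^{-1/2})$. By (A.8) and $\bar\Phi(t)\le C(1+|t|)\psi(t)$,
$$|\mathrm EV_j|\le(Cq/G)(K-s)\Pr(T_l>t-CG^{-1/2})=\tilde O(G^{-1/2}).$$
It follows that $\sum_l\mathrm E\,h_{jl}p_l^\circ=O(1)$, and so $\operatorname{var}V_j=\tilde O(G^{-1/2})$.

Next, for a flat $\mathcal F$-measurable $\boldsymbol e$, the sum $\sum_je_jV_j=\sum_lY_l(\boldsymbol e)p_l^\circ$ has independent terms bounded by $CG^{-1/2}\log G$. Its mean is $\tilde O(G^{-1/2})$, and its variance is $\tilde O(G^{-3/2})$ by (A.7) and (A.9). Bernstein's inequality thus gives
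$$V_j=\tilde O(G^{-1/4}),\qquad\sum_je_jV_j=\tilde O(G^{-1/2}).\tag{A.10}$$
Define $\tilde p_k=\alpha$ on $\mathcal P$ and $\tilde p_k=\kappa p_k^\circ$ elsewhere. Then $q\sum_{k\notin\mathcal P}\tilde p_k=z$ and $\tilde u_j=\alpha r_j+z+\kappa V_j$.

*Step 3: scores of the candidate.* By (F1) and (A.10),
$$\tilde w_j=\bar w_j+\kappa\phi_j'V_j+\tfrac12\kappa^2\phi_j''V_j^2+\tilde O(G^{-3/4}).$$
Apply (A.10) with $e_j=\phi_j'/d$ and with $e_j=h_{jk}\phi_j'/G$. In view of (A.6),
$$\langle\tilde w\rangle=1+\tilde O(G^{-1/2}),\qquad\tilde W_k=1+\tilde O(G^{-1/2})\quad(k\in\mathcal P).\tag{A.11}$$

For $k\notin\mathcal P$, insert the expansion into $\tilde W_k-\langle\tilde w\rangle=G^{-1}\sum_j(h_{jk}-q)\tilde w_j$. Write $V_j=V_j^{(k)}+(h_{jk}-q)p_k^\circ$. The $V_j^{(k)}$ are $\tilde O(G^{-1/4})$ and independent of column $k$, and $V_j^2=(V_j^{(k)})^2+\tilde O(G^{-3/4})$. By Bernstein's inequality in column $k$, the terms in $V_j^{(k)}$ and $(V_j^{(k)})^2$ contribute $\tilde O(G^{-3/4})$. The same inequality and (A.6) give $G^{-1}\sum_j(h_{jk}-q)^2\phi_j'=-b+\tilde O(G^{-1/2})$. Hence
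$$\tilde W_k-\langle\tilde w\rangle=\sigma G^{-1/2}T_k-bp_k^\circ+\tilde O(G^{-3/4}).$$
The event that some such $T_k$ exceeds $\log G$ is negligible, so
$$\tilde W_k-1=e_0-\sigma G^{-1/2}(t-T_k)_++\tilde O(G^{-3/4})\quad(k\notin\mathcal P),\tag{A.12}$$
where $e_0=\langle\tilde w\rangle-1+\sigma G^{-1/2}t=\tilde O(G^{-1/2})$.

*Step 4: proof of (a).* Let $\boldsymbol p$ be any solution, and put $\delta=q\sum_{k\notin\mathcal P}\Delta_k$. By (F3), $\|\boldsymbol\Delta\|_1=O(s)$. If $k\notin\mathcal P$ and $T_k<t$, then $\Delta_k=p_k\ge0$, so the middle term of (A.12) makes a nonpositive contribution to (A.4). Therefore
$$D+Q\le\tilde O(G^{-1/2})\Big(|\delta|+s^{-1}\sum_{k\in\mathcal P}|\Delta_k|\Big)+\tilde O(G^{-3/4}).\tag{A.13}$$
In particular, $D\le1$.

If $r_j\in\{1,2\}$, then $a_j$ and $\tilde u_j$ lie in fixed compact subsets of $(0,\infty)$. Hence $(\tilde w_j-w_j)(u_j-\tilde u_j)\ge c_1\min(|u_j-\tilde u_j|^2,|u_j-\tilde u_j|)$. For any nonempty set $B$ of such genes, the Cauchy–Schwarz inequality gives
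$$|B|^{-1}\sum_{j\in B}|u_j-\tilde u_j|\le C\{(dD/|B|)^{1/2}+dD/|B|\}.\tag{A.14}$$
Let $U_k$ be the average of $u_j-\tilde u_j$ over $B_k$. By (A.6), (A.7) and $s(sG)^{-1/2}\le G^{-1/4}$,
$$U_k=\Delta_k+\delta+\tilde O(G^{-1/4})\quad(k\in\mathcal P),\qquad U_0=\frac2s\sum_{k\in\mathcal P}\Delta_k+\delta+\tilde O(G^{-1/4}).$$
Thus $\delta=2s^{-1}\sum_{k\in\mathcal P}U_k-U_0+\tilde O(G^{-1/4})$. Applying (A.14) to $B_0$ and to $\{j:r_j=1\}$ bounds the bracket in (A.13) by $CD^{1/2}+\tilde O(G^{-1/4})$. It follows that
$$D+Q=\tilde O(G^{-3/4}),\qquad\delta=\tilde O(G^{-1/4}).\tag{A.15}$$

For every $k\ge1$ we now have $dD/|B_k|=O(sD)=\tilde O(G^{-1/4})$, so (A.14) gives $U_k=\tilde O(G^{-1/8})$. Hence $\Delta_k=\tilde O(G^{-1/8})$ on $\mathcal P$. For $k\notin\mathcal P$, apply (A.7) to the other unimportant columns to obtain
$$U_k=(1-q)\Delta_k+\delta+O\big(\max_{l\in\mathcal P}|\Delta_l|\big)+\tilde O(G^{-1/4}).$$
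Again $\Delta_k=\tilde O(G^{-1/8})$. Together with $\tilde p_k=\tilde O(G^{-1/2})$ off $\mathcal P$ and (A.15), this proves (a).

*Step 5: the average weight.* We now have $u_j\ge\alpha r_j/2$. By (F1), the weights are bounded, and
$$\langle(w-\tilde w)^2\rangle\le CD=\tilde O(G^{-3/4}),\qquad\langle(w-\bar w)^2\rangle=\tilde O(G^{-1/2}).\tag{A.16}$$
By (A.10) and (A.16),
$$q\sum_{k\notin\mathcal P}\tilde p_k(W_k-\tilde W_k)=\langle(w-\tilde w)(z+\kappa V)\rangle=z\langle w-\tilde w\rangle+\tilde O(G^{-5/8}).$$
By (A.12), the identity $\tilde p_k(t-T_k)_+=0$ and the bound on $Q$, the left side equals $-ze_0+\tilde O(G^{-3/4})$. Therefore
$$\langle w\rangle=1-\sigma G^{-1/2}t+\tilde O(G^{-5/8}).\tag{A.17}$$

*Step 6: proof of (b).* We use a leave-one-out argument, in the spirit of [4]. Delete one pathway $k\notin\mathcal P$ and keep the same $t$. Since $1/(K-s)=\tilde O(G^{-1/2})$, (A.9) remains valid, and so do Steps 2–5. The resulting weights $w_j^{(k)}$ are bounded, satisfy (A.16) and (A.17), and are independent of column $k$. The score of the deleted pathway is
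$$\langle w^{(k)}\rangle+\sigma G^{-1/2}T_k+G^{-1}\sum_j(h_{jk}-q)(w_j^{(k)}-\bar w_j).$$
The last term is $\tilde O(G^{-3/4})$ by (A.16) and Bernstein's inequality. So the score equals
$$1+\sigma G^{-1/2}\{T_k-t+\tilde O(G^{-1/8})\}.$$
Applying (F2) with $\mathcal T=\{1,\dots,K\}\setminus\{k\}$ proves the first sentence of (b).

Finally, given $\mathcal F$, the numbers of $k\notin\mathcal P$ with $T_k>t\pm2G^{-1/9}$ are binomial. By (A.8) and the bounds on $t$, both have mean $\{1+o(1)\}(K-s)\bar\Phi(t)$. This mean diverges, by (6), (C4) and $\bar\Phi(t)\ge\min\{1/2,\psi(t)\}$. Chebyshev's inequality completes the proof. ∎
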